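\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IC}{\mathcal{I}_q}
\newcommand{\hG}{\widehat G}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Sign Consistency after Preconditioning:\\ an Exact Wasserstein Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which Gram matrices can be obtained by multiplying a correlated Gaussian design on the left by a matrix computed from that design. The covariance is arbitrary and the number $p$ of predictors may be much larger than the sample size $n$. Up to small entrywise errors, the Gram matrices that can be reached while keeping the noise under control form a Wasserstein ball of radius $\sqrt n$, truncated in operator norm. They are reached by an explicit preconditioner. For well-conditioned designs with summable precision matrices, we deduce the exact ratio $n/p$, design by design, at which a preconditioned generalized Elastic Net can be sign consistent. It is given by the squared Wasserstein distance to the set of matrices satisfying the Irrepresentable Condition, and no quadratic penalty lowers it. We also compute the exact number of observations retained by a decorrelation that keeps both the coefficients and the law of the noise.
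\end{abstract}

\section{Introduction}

Strong correlations between predictors are one of the main obstacles to variable selection. Consider the linear model
\begin{equation}\label{lm}
y=X\beta^\star+\bepsilon,
\end{equation}
where $X$ is $n\times p$ with $p\ge3$, the vector $\beta^\star$ has at most $q$ non null entries, and $\bepsilon\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma>0$, is independent of $X$. We assume throughout:
\begin{itemize}
\item[(A1)] $X=Z\Sigma^{1/2}$, where $Z$ has i.i.d.\ standard Gaussian entries and $\Sigma\succ0$ has unit diagonal.
\end{itemize}
A prime denotes transposition. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{A}_\infty$ for the largest absolute row sum and $|A|_{\max}$ for the largest absolute entry.

The Lasso \cite{Tib} recovers the signs of $\beta^\star$ essentially only under the Irrepresentable Condition (IC) \cite{ZY,Wai}. The matrices satisfying IC for all supports of size at most $q$ form the cone
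\[
\IC=\big\{G\succeq0:\ G_{SS}\text{ is invertible and }\norm{G_{S^cS}G_{SS}^{-1}}_\infty\le1\text{ for all }|S|\le q\big\}.
\]
The Elastic Net \cite{ZH} requires a related condition \cite{JY}. One can avoid IC by thresholding \cite{MY} or by using a nonconvex penalty \cite{LW}. Another line of work keeps the convex criterion and tries to remove the correlations from the data.

The first way of doing so is to multiply (\ref{lm}) on the left by a matrix $F$. Examples are the Puffer transformation \cite{JR} and HOLP \cite{WL}; see also \cite{WJJ}. The Puffer transformation makes the columns orthonormal when $n\ge p$. When $p>n$, Jia and Rohe \cite{JR} obtain IC in rotation invariant models. The cost of these methods is an amplification of the noise.

The second way is to transform $X$ on the right, whose limits for noiseless $\ell_1$ recovery are studied in \cite{KKMR}. To leave the noise untouched, Zhu, Adjakossa, L\'evy-Leduc and Tern\`es \cite{Zhu} whiten $X$ with the known matrix $\Sigma^{-1/2}$. In the original coordinates, their generalized Elastic Net (gEN) adds the penalty $\eta\beta'\Sigma\beta$ to the Lasso criterion. They study it under a Generalized Irrepresentable Condition which involves the values of $\beta^\star$. The two approaches are compared in \cite{NM}. It is shown there that an exact decorrelation keeping both the coefficients and a white noise loses information, and is impossible when $p>n$; see also \cite{LF}.

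These works leave open what the best transformation can achieve on a given design, and at what cost in noise. To answer this, we consider all the estimators
\begin{equation}\label{est}
\widehat\beta\in\operatorname*{Argmin}_{\beta\in\R^p}\ \norm{F(y-X\beta)}^2+\beta'Q\beta+\lambda\norm{\beta}_1 .
\end{equation}
A \emph{procedure} is any measurable choice of $F\in\R^{n\times n}$, $Q\succeq0$ and $\lambda>0$ as functions of $X$. It may use $\Sigma$, $\sigma$, $q$ and a lower bound on the non null coefficients, but neither $y$ nor $\beta^\star$. The Lasso, the Elastic Net, gEN and the Puffer Lasso are special cases. We write $P=F'F$ and $\hG=X'PX$.

Our answer is expressed through the following quantities. For $G\succeq0$, let
\begin{equation}\label{W}
T_G=(\Sigma^{-1/2}G\Sigma^{-1/2})^{1/2},\qquad
W(G)^2=\norm{T_G-I}_F^2=\min\ \E\,(\tilde x-x)'\Sigma^{-1}(\tilde x-x),
\end{equation}
where the minimum is over the pairs of random vectors with $\E xx'=\Sigma$ and $\E\tilde x\tilde x'=G$; see \cite{BJL}. Thus $W(G)$ is the Wasserstein distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,G)$ in the Mahalanobis metric. Roughly speaking, we prove that $\hG$ can be made entrywise close to $G$ if and only if
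\[
W(G)^2<n .
\]
In other words, a left multiplication $FZ$ can imitate a right multiplication $ZT$ exactly when $\norm{T-I}_F^2<n$.

The closest geometric result that we know comes from projection pursuit \cite{BKN}. Montanari and Zhou \cite{MZ} found the Wasserstein radius of the set of empirical laws of one-dimensional projections of a Gaussian cloud, and Lemma \ref{lem:mean} below follows their idea. The set that they study contains no Wasserstein ball in the undersampled regime, and for projections of higher dimension they obtain its radius up to a constant. Here the rank of $F$ diverges and we identify the whole reachable set.

Section \ref{sec:theo} states the results, Section \ref{sec:num} evaluates them on examples and Section \ref{sec:disc} discusses their scope. All the proofs are gathered in Section \ref{sec:proofs}.

\section{Theoretical results}\label{sec:theo}

We say that $\beta^\star$ is \emph{recovered} if some minimizer of (\ref{est}) has the same signs as $\beta^\star$. In our positive results the minimizer is moreover unique. The following deterministic lemma shows that, whatever $Q$, recovering signals of all amplitudes forces IC on $\hG$.

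\begin{lem}\label{lem:nec}
Fix $X$, $\bepsilon$, $F$, $Q$, $\lambda$, a number $b>0$ and a set $U\subset\{1,\dots,p\}$. Let $\xi=X'P\bepsilon$.
\begin{itemize}
\item[(a)] If $be_j$ and $-be_j$ are recovered, then $|\xi_j|<b\,\hG_{jj}$.
\item[(b)] Assume that every vector having at most $q$ non null entries, located in $U$ and equal to $\pm b$, is recovered. Assume also that, for each $j\in U$, the vector $ae_j$ is recovered for infinitely many positive integers $a$. Then $\hG_{UU}\in\IC$.
\end{itemize}
\end{lem}

The next theorem describes the matrices $\hG$ that can be produced. We normalize $\norm F_F=1$, so that the absence of preconditioning corresponds to $F=I/\sqrt n$. Then $\sqrt n\norm F$ bounds the amplification of the noise. Given a target $G\succ0$ and $T=T_G$, we propose the preconditioner
\begin{equation}\label{F}
F_G=\frac{H^{-1}}{\norm{H^{-1}}_F},\qquad
H=\Big(1-\frac{\tr(I-T)}n\Big)I_n+\frac1nX\Sigma^{-1/2}(T^{-1}-I)\Sigma^{-1/2}X',
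\end{equation}
defined arbitrarily when $H$ is singular. Below, $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$.

\begin{thm}[Reachable Gram matrices]\label{thm:ball}
Assume (A1).
\begin{itemize}
\item[(i)] Let $\varepsilon\in(0,1)$, $K\ge1$, $t\ge1$ and $\delta=C_\varepsilon Kt/\sqrt n\le1$. Let $G\succ0$ satisfy $W(G)^2\le(1-\varepsilon)n$ and $\norm{T_G}\le K$. With probability at least $1-C_\varepsilon p^2e^{-t^2}$, the choice $F=F_G$ gives
\[
\norm F\le C_\varepsilon K/\sqrt n\qquad\text{and}\qquad|\hG_{jk}-G_{jk}|\le\delta\,(G_{jj}+G_{kk})\quad\text{for all }j,k.
\]
\item[(ii)] Let $r\ge1$ and $\delta=C(\log(np)/r)^{1/4}\le1$. With probability at least $1-2e^{-n}$, for every $F$ with $\norm F_F=1$ and $\norm F^2\le1/r$, there is $G\succeq0$ such that
\[
W(G)\le(1+\delta)\sqrt n,\quad\norm{T_G}\le\delta\sqrt n,\quad
|\hG_{jk}-G_{jk}|\le\delta\,(1+\hG_{jj}+\hG_{kk})\quad\text{for all }j,k.
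\]
\end{itemize}
\end{thm}

No condition is put on the spectrum of $\Sigma$, and $p$ enters only through its logarithm.

We now turn to sign consistency. Let $\Theta(b)$ be the set of vectors with at most $q$ non null entries, all at least $b$ in absolute value. Let $\mathcal S(b)$ be the event that every $\beta^\star\in\Theta(b)$ is recovered, and let
\[
\pi(b)=\sup_{\beta^\star\in\Theta(b)}\bP(\beta^\star\text{ is not recovered}).
\]

\begin{thm}[Sign consistency for an arbitrary covariance]\label{thm:suff}
Assume (A1). Let $G$, $\varepsilon$, $K$, $t$ be as in Theorem \ref{thm:ball}(i), and assume that for some $\alpha\in(0,1]$ and $L,M>0$,
\begin{equation}\label{cond}
\max_jG_{jj}\le L,\quad\norm{G_{SS}^{-1}}_\infty\le M/L,\quad\norm{G_{S^cS}G_{SS}^{-1}}_\infty\le1-\alpha\quad\text{for all }|S|\le q.
\end{equation}
Take $F=F_G$, $Q=0$ and $\lambda=C_\varepsilon\sigma Kt\alpha^{-1}\sqrt{L/n}$. If $n\ge C_\varepsilon(KMqt/\alpha)^2$, then
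\[
\bP\big(\mathcal S(2M\lambda/L)\big)\ge1-C_\varepsilon p^2e^{-t^2}.
\]
\end{thm}

For fixed $\varepsilon,\alpha,K,L,M$, coefficients of order $\sigma\sqrt{\log(p)/n}$ are thus detected, as with independent predictors. The condition on $W(G)$ is sharp for this kind of guarantee, for all $\Sigma$ and $p$. Indeed, suppose that some $F$ with $\norm F_F=1$ and $\norm F^{-2}\gg q^4\log(np)$ makes $\hG$ satisfy (\ref{cond}) with fixed constants. On the event of Theorem \ref{thm:ball}(ii), the bound (\ref{pert}) below then gives a matrix $G$ with $W(G)^2\le(1+o(1))n$ which satisfies (\ref{cond}) with constants $\alpha/2$, $2L$, $4M$.

The next result concerns sign consistency itself and puts no restriction on $F$. We consider a sequence of models, indexed by $p$, such that
\begin{itemize}
\item[(A2)] $q$ and $\sigma$ are fixed, $n/p\to\rho\in(0,\infty)$, and $\norm\Sigma$ and $\norm{\Sigma^{-1}}_\infty$ are bounded.
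\end{itemize}
Define
\begin{equation}\label{rho}
\rho^\star=\inf_{0<\gamma<1/2}\ \limsup_{p\to\infty}\ \frac1p\inf\big\{W(G)^2:\ G\in\IC,\ \norm{T_G}\le p^{1/2-\gamma}\big\}.
\end{equation}
Taking for $G$ a small multiple of the identity shows that $\rho^\star\le1$.

\begin{thm}[Exact threshold for each design]\label{thm:thr}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\rho>\rho^\star$, there are $\gamma>0$ and a procedure with $Q=0$ such that $\bP(\mathcal S(n^{-\gamma}))\ge1-e^{-n^\gamma}$ for large $n$.
\item[(ii)] If $\rho<\rho^\star$, then for every procedure and all $\gamma,b>0$,
\[
\liminf\bP(\mathcal S(n^{-\gamma}))=0\qquad\text{and}\qquad\limsup e^{n^\gamma}\pi(b)=\infty .
\]
\item[(iii)] Let $\Sigma$ be block diagonal with a fixed $d\times d$ block $\Sigma_0$, and let $W_0$ be defined by (\ref{W}) for $\Sigma_0$. Then $\rho^\star=d^{-1}\inf_{G_0\in\IC}W_0(G_0)^2$. If $\rho<\rho^\star$, no procedure satisfies $\pi(n^{-\gamma})\to0$ for any $\gamma>0$.
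\end{itemize}
\end{thm}

Error probabilities of order $e^{-n^\gamma}$ are those considered in \cite{ZY,Zhu}. By (i) and (ii), $\rho^\star$ is the exact threshold for achieving them uniformly on $\Theta(b)$.

Finally, we compute the cost in noise. If $\norm F\le1$, adding to $Fy$ an independent Gaussian vector of covariance $\sigma^2(I-FF')$ gives a linear model with the same $\beta^\star$ and the same white noise as (\ref{lm}). If moreover $\hG\approx cnG$, its Gram matrix is that of $cn$ observations with covariance $G$. We look for the largest possible $c$.

Let $G=G_p\succeq0$ be such that $\norm G_\infty$ is bounded. Assume that the spectral distribution of $T_G^2$ converges to a law $\mu\ne\delta_0$, and that all its eigenvalues are within $o(1)$ of the support of $\mu$. For a bounded Borel function $f$, let $\nu_f$ be the law whose Stieltjes transform $m(\zeta)$ is the solution in the upper half-plane of
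\[
\zeta=-\frac1m+\frac1\rho\int\frac{f}{1+mf}\,d\mu .
\]
By \cite{SB}, $\nu_f$ is the limiting spectral law of $ZDZ'/n$ when the spectral law of the symmetric matrix $D$ tends to the image of $\mu$ by $f$. Set
\[
h(f)=\rho\int x_+\,d\nu_f(x),\qquad c^\star=\inf\Big\{h(f):\int sf(s)\,d\mu(s)=1\Big\}.
\]

\begin{thm}[Exact cost of a white noise]\label{thm:noise}
Assume (A1) and (A2), let $G$ be as above and let $c\ge0$. There are matrices $F(X)$ with $\norm F\le1$ and $|\hG/n-cG|_{\max}\to0$ in probability if and only if $c\le c^\star$. Moreover, $c^\star>0$ as soon as $G\succ0$ and
$\rho>1-(\int\sqrt s\,d\mu)^2/\int s\,d\mu$.
\end{thm}

The last bound is smaller than one. Hence an entrywise decorrelation that keeps the coefficients and the white noise exists for some $n<p$, although an exact one does not.

\section{Numerical illustrations}\label{sec:num}

All the values in this section come from closed formulas; no simulation is involved.

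\subsection{Discussion on the assumptions of Theorem \ref{thm:suff}}

Consider first the design of \cite{Zhu}. It has a block of $q=5$ or $10$ variables with correlation $0.3$, a block of $p-q$ variables with correlation $0.7$, and correlation $0.5$ between the blocks. If $S$ is the first block, then
\[
\norm{\Sigma_{S^cS}\Sigma_{SS}^{-1}}_\infty=\frac{0.5q}{0.7+0.3q}>1 .
\]
By Lemma \ref{lem:nec}, no procedure with $F=I$ satisfies $\pi(b)\to0$, and this includes gEN. Now take $G=\mathrm{diag}(0.7I_q,0.3I_{p-q})$. The matrix $T_G-I$ has rank at most two and the smallest eigenvalue of $\Sigma$ is bounded away from zero, so $W(G)$ and $\norm{T_G}$ are bounded. Theorem \ref{thm:suff} gives sign consistency with $n$ of order $\log p$.

Consider next a factor model in which $\Sigma$ has $k$ eigenvalues equal to $4a$ and all the others equal to $a$. For $G=aI$ we have $K=1$ and $W(G)^2=k/4$. If $\log p=o(k)$, the design can therefore be decorrelated with slightly more than $k/4$ observations. This is fewer than the number of factors, so it cannot be done by projecting them out.

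\subsection{Comparison with other methods}

Let $q=2$ and let $\Sigma_0$ be the $3\times3$ correlation matrix with off-diagonal entries $-0.4$. Its eigenvalues are $0.2$, $1.4$, $1.4$, and the left-hand side of IC equals $4/3$. The Lasso, the Elastic Net and gEN thus fail on $\Theta(b)$ however large $n$ is. We claim that
\[
\rho^\star=\frac{22-8\sqrt7}{45}\approx0.0185 .
\]

A positive definite $G_0$ which is invariant under permutations lies in $\mathcal I_2$ if and only if its correlation is at least $-1/3$. In that case $T_{G_0}$ has eigenvalues $(a\theta,a,a)$ with $\theta\ge\sqrt7/2$. Minimizing over $a$ gives $W_0^2=2(\theta-1)^2/(\theta^2+2)$, whose least value is $(22-8\sqrt7)/15<1/16$.

Any better $G_0$ would satisfy $T_{G_0}\succ\frac34I$. We have $W_0(G_0)^2=\tr\phi(\Sigma_0^{1/2}G_0^{-1}\Sigma_0^{1/2})$, where $\phi(x)=(x^{-1/2}-1)^2$ is convex on $(0,16/9]$. Moreover, IC for $|S|=2$ means that $G_0^{-1}$ is diagonally dominant. Averaging $G_0^{-1}$ over permutations preserves this property and does not increase $W_0$, which proves the claim.

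By comparison, the Gram matrix produced by the Puffer transformation has the deterministic equivalent $x\Sigma(I+x\Sigma)^{-1}$, where $x$ makes the trace equal to $n$ \cite{DLLM}. This matrix enters $\mathcal I_2$ only at $x=5/7$, that is at $n/p=3/8$, about twenty times the optimal ratio.

\section{Discussion}\label{sec:disc}

We have shown that left preconditioning acts on a Gaussian design as a transport with a budget of $n$. This determines the reachable Gram matrices in any dimension, and the threshold for sign consistency of each design satisfying (A2). Formula (\ref{F}) uses $\Sigma$. However, for a given target, the conclusions of Theorem \ref{thm:ball}(i) are semidefinite constraints on $P$ which do not involve $\Sigma$, so an equally good preconditioner can be computed without it.

Our lower bounds concern the criteria (\ref{est}) tuned without the response. They are not information-theoretic and do not apply to the methods of \cite{MY,LW}. Theorem \ref{thm:thr} is proved for fixed $q$. The cone $\IC$ is not convex in general, and we do not claim that (\ref{rho}) is always easy to compute.

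\section{Proofs}\label{sec:proofs}

We use without further mention Gaussian concentration for Lipschitz functions and the following bounds \cite{LM}. If $g$ is standard Gaussian, $A$ is symmetric and $t\ge1$, then with probability at least $1-Ce^{-t^2}$,
\[
|g'Ag-\tr A|\le C(t\norm A_F+t^2\norm A),\qquad\big|\norm{Ag}-\norm A_F\big|\le Ct\norm A .
\]
We also need a standard consequence of Gordon's comparison inequality.

\begin{lem}\label{lem:gordon}
Let $Z\in\R^{k\times p}$, $g\in\R^p$ and $h\in\R^k$ be independent and standard Gaussian, and let $A\subset\R^p$ be closed. Then
\[
\bP(Z'v\in A\text{ for some unit }v)\le2\,\bP(\mathrm{dist}(g,A)\le\norm h).
\]
\end{lem}

\begin{proof}
We may assume that $A$ is compact. Let $g_0\sim\mathcal N(0,1)$ be independent of $Z$. For unit vectors $u,v$, the covariances of the processes $v'Zu+g_0$ and $g'u+h'v$ differ by $(1-v'\tilde v)(1-u'\tilde u)\ge0$, which vanishes when $v=\tilde v$. Apply Gordon's inequality \cite{Gor} with thresholds $u'w$, taking the minimum over $v$ and $w\in A$ and the maximum over $u$. It gives
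\[
\bP\big(\min_v\mathrm{dist}(Z'v,A)+g_0\le0\big)\le\bP\big(\mathrm{dist}(g,A)-\norm h\le0\big).
\]
We conclude since $\bP(g_0\le0)=1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:nec}}

The minimizers of (\ref{est}) are characterized by
\begin{equation}\label{kkt}
\hG\beta^\star+\xi-(\hG+Q)\widehat\beta=\frac\lambda2w,\qquad w\in\partial\norm{\widehat\beta}_1 .
\end{equation}
If $\pm be_j$ is recovered, the $j$th equation gives $b\hG_{jj}\pm\xi_j\ge\lambda/2$. This proves (a).

Under the assumptions of (b), we have $\hG_{jj}>0$ for $j\in U$ by (a). Take $\beta^\star=ae_j$ in (\ref{kkt}), divide by $a$ and let $a\to\infty$. We find that $\hG e_j$ is a non null multiple of $(\hG+Q)e_j$.

Now let $S\subset U$ with $|S|\le q$, and let $s\in\{-1,1\}^S$. Subtract the equations (\ref{kkt}) for the two signals $\pm bs$. This yields a vector $w$ in the span of $\{\hG e_j:j\in S\}$ with $w_S=s$ and $\norm w_\infty\le1$. As $s$ is arbitrary, $\hG_{SS}$ is invertible. Then $w_{S^c}=\hG_{S^cS}\hG_{SS}^{-1}s$, and (b) follows. \qed

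\subsection{Proof of Theorem \ref{thm:ball}(i)}

In this proof, $\lesssim$, $O(\cdot)$ and $C$ hide constants depending only on $\varepsilon$. Put $\theta=t/\sqrt n$. We may assume that $K\theta$ is smaller than any such constant. An event is called \emph{likely} if its complement has probability $O(e^{-t^2})$. We shall intersect $O(p^2)$ likely events.

By rotation invariance, we work in a basis where $T=\mathrm{diag}(\tau_i)$. Let $B=T^{-1}-I=\mathrm{diag}(b_i)$. Then $H=zI+ZBZ'/n$, and
\begin{equation}\label{bi}
z=1-\frac1n\sum_i\frac{b_i}{1+b_i},\qquad1+b_i\ge\frac1K,\qquad\sum_i\Big(\frac{b_i}{1+b_i}\Big)^2=\sum_i(1-\tau_i)^2\le(1-\varepsilon)n .
\end{equation}

\paragraph{Step 1: a matrix lower bound.}
Let $\widetilde Z$ be standard Gaussian with $n$ or $n+1$ rows. Let $\Pi=I-aa'$, where $a$ is a fixed unit or null vector, and let $e$ be a fixed unit vector. Set $\widetilde H=zI+\widetilde Z\Pi B\Pi\widetilde Z'/n$. We claim that, for $C_1$ large enough and each $\eta\in[C_1\theta,\varepsilon/(8K)]$, it is likely that
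\begin{equation}\label{low}
\widetilde H\succeq\frac{\varepsilon\eta}4I+(1-\eta)ee' .
\end{equation}

Let $\omega=1-\eta$ and $B_\omega=\omega B(\omega I+B)^{-1}$. Since $\omega+b_i\ge(1-\varepsilon/8)(1+b_i)$, we have $\norm{B_\omega}_F\le2\sqrt n$, $\norm{B_\omega}\le2K$ and
\[
z+\frac{\tr B_\omega}n=1-\frac\eta n\sum_i\frac{b_i^2}{(1+b_i)(\omega+b_i)}\ge\omega+\frac{\varepsilon\eta}2 .
\]
Completing the square shows that $w'Bw\ge\bar w'B_\omega\bar w-\omega\norm{w-\bar w}^2$ for all $w,\bar w$.

We may take $e=e_1$. Let $\zeta'$ be the first row of $\widetilde Z$ and let $Z_\perp$ be the matrix of the other rows. Write a unit vector as $x=(x_1,x_2v)$ with $x_1^2+x_2^2=1$ and $\norm v=1$. Then
\[
x'\widetilde Hx=z+w'Bw/n,\qquad w=\Pi(x_1\zeta+x_2w_0),\qquad w_0=Z_\perp'v .
\]
By Lemma \ref{lem:gordon}, applied conditionally on $\zeta$, it suffices to bound this expression from below when $w_0$ ranges over $\{\norm{w_0-g}\le\norm h\}$.

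Take $\bar w=x_1\zeta+x_2g$. It is likely that, for all $x_1$, $x_2$ and all such $w_0$,
\[
\bar w'B_\omega\bar w\ge\tr B_\omega-C\theta n,\qquad\norm{w-\bar w}^2\le x_2^2\norm h^2+(a'\bar w)^2\le(x_2^2+C\theta)n .
\]
Hence $z+w'Bw/n\ge\omega x_1^2+\varepsilon\eta/2-C\theta$, which proves (\ref{low}).

Let $\widetilde R=\widetilde H^{-1}$. Use (\ref{low}) for the two extreme values of $\eta$, and evaluate it at the vector $\widetilde Re$. It is then likely that $\widetilde H\succ0$ and
\begin{equation}\label{cons}
\norm{\widetilde R}\lesssim K,\qquad e'\widetilde Re\le1+C\theta,\qquad\norm{\widetilde Re}^2\lesssim1+K(1-e'\widetilde Re)_+ .
\end{equation}

\paragraph{Step 2: two traces.}
Let $R=H^{-1}$, $m=\tr R/n$ and $v=\norm R_F/\sqrt n$. We show that, on an intersection of $O(p)$ likely events,
\begin{equation}\label{traces}
|m-1|\lesssim\theta\qquad\text{and}\qquad1/2\le v\lesssim1 .
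\end{equation}

We first check that $m\gtrsim1$. By (\ref{bi}), the set $I_0=\{i:\tau_i<\varepsilon/4\}$ has at most $(1-\varepsilon/2)n$ elements. Let $V$ be the orthogonal complement of the columns $Z_i$, $i\in I_0$, and let $H_V$ be the compression of $H$ to $V$. Then $\dim V\ge\varepsilon n/2$, and $V$ is independent of the other columns. The mean of $\tr H_V/\dim V$ is
\[
z+\frac1n\sum_{i\notin I_0}b_i\le1+\frac1n\sum_{i\notin I_0}\frac{(1-\tau_i)^2}{\tau_i}\le1+\frac4\varepsilon .
\]
Outside $I_0$ we have $|b_i|\lesssim1$ and $\sum b_i^2\lesssim n$. So it is likely that $\tr H_V\lesssim n$, and then $\tr R\ge(\dim V)^2/\tr H_V\gtrsim n$.

We now use leave-one-out identities. Let $R^{(i)}$ be the analogue of $R$ when the column $Z_i$ is removed. Let $R_+$ be its analogue when an independent row $\zeta'$ is added to $Z$, and let $e$ be the new coordinate vector. In both cases $z$ and the factor $1/n$ are unchanged, so Step 1 applies. These matrices differ from $R$, padded with zeros if needed, by matrices of rank one and norm $O(K)$. Their traces and Frobenius norms thus differ from those of $R$ by $O(K)$.

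Put $\Delta=\theta(1+v)$, which is $O(K\theta)$, and $m_i=Z_i'R^{(i)}Z_i/n$. The vector $Z_i$ is independent of $R^{(i)}$. By rotation invariance, $e$ may be treated as a uniform unit vector independent of $R_+$. Hence each of the following bounds is likely:
\begin{equation}\label{loo}
|m_i-m|\lesssim\Delta,\qquad|e'R_+e-m|\lesssim\Delta,\qquad v\lesssim1+\norm{R_+e} .
\end{equation}
The Schur complement and Sherman--Morrison formulas give
\[
\frac1{e'R_+e}=z+\frac{\zeta'A\zeta}n,\qquad A=B-\frac1nBZ'RZB,\qquad A_{ii}=\frac{b_i}{1+b_im_i},
\]
and $1+b_im_i>0$, since it is a ratio of two positive determinants.

By Markov's inequality, on a likely event depending only on $Z$, we have $0<e'R_+e\le m+C\Delta$ with conditional probability at least $0.99$. A centered Gaussian quadratic form $Y$ satisfies $\E Y^4\le15(\E Y^2)^2$, and therefore $\bP(Y\le0)\ge1/60$. So some $\zeta$ satisfies both this bound and $\zeta'A\zeta\le\tr A$. This yields
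\[
\frac1{m+C\Delta}\le z+\frac{\tr A}n=1+\frac1n\sum_i\frac{b_i^2(1-m_i)}{(1+b_i)(1+b_im_i)}
\le1+(1-\varepsilon)\Big(\frac1{m-C\Delta}-1\Big)_+ .
\]
In the last step we dropped the terms with $m_i\ge1$ and used $1+b_im_i\ge m_i(1+b_i)$ for the others.

Since $m\gtrsim1$ and $\Delta$ is small, it follows that $m\ge1-C\Delta$. Then (\ref{cons}) and (\ref{loo}) give $m\le1+C\Delta$ and $v^2\lesssim1+K\theta(1+v)$. Thus $v\lesssim1$ and $\Delta\lesssim\theta$. As $v\ge m$, this proves (\ref{traces}).

\paragraph{Step 3: a fixed direction.}
Let $u$ be such that $a=Tu$ is a unit vector, so that $u=a+Ba$. With $\Pi=I-aa'$, set
\[
g=Za,\qquad w=Z\Pi Ba,\qquad c=a'Ba,\qquad H_0=zI+Z\Pi B\Pi Z'/n,\qquad R_0=H_0^{-1}.
\]
The vector $g$ is standard Gaussian and independent of $(R_0,w)$. Moreover,
\[
H=H_0+(gw'+wg'+cgg')/n,\qquad Zu=(1+c)g+w .
\]
Let $\chi=g'R_0g/n$ and $\psi=g'R_0w/n$. By Step 1, $R_0-R$ has norm $O(K)$, and its rank is at most two. So, on (\ref{traces}) and a further likely event, $\norm g\lesssim\sqrt n$ and
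\begin{equation}\label{chi}
|\chi-1|\lesssim\theta,\qquad\norm{R_0g}=\sqrt n\,(v+O(K\theta)),\qquad|\psi|\lesssim t\norm{R_0w}/n .
\end{equation}
A direct computation gives $HR_0g=\chi Zu+(1-\chi+\psi)g$. With $x=Rg$, this reads
\begin{equation}\label{key}
\chi\,RZu=R_0g-(1-\chi+\psi)\,x .
\end{equation}

It remains to bound the last term. Let $\ell=g'x/n>0$. We have $\norm x\lesssim K\sqrt n$ and $\norm x^2\le\norm R\,g'Rg\lesssim Kn\ell$. The equation $Hx=g$ shows that $R_0w+x/\ell$ is a multiple of $R_0g$. Taking the inner product with $g$ identifies this multiple:
\[
R_0w=\frac{1+\psi}\chi R_0g-\frac x\ell .
\]
By (\ref{chi}), $|\psi|\norm{R_0g}\lesssim\theta\norm{R_0w}$, and this term can be absorbed in the left-hand side. Therefore $\norm{R_0w}\lesssim\sqrt n+\norm x/\ell$, so that $\norm{R_0w}\norm x\lesssim Kn$ and $|\psi|\norm x\lesssim K\theta\sqrt n$.

Equation (\ref{key}) now gives $\norm{RZu}=\sqrt n\,(v+O(K\theta))$. By homogeneity, for any fixed $u$,
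\[
\norm{F_GZu}^2=(1+O(K\theta))\norm{Tu}^2 .
\]
Apply this to the vectors $\Sigma^{1/2}(e_j\pm e_k)$, where $(e_j)$ is the original basis, and polarize. This gives the bound on $\hG-G$. Finally, $\norm{F_G}=\norm R/(v\sqrt n)\lesssim K/\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:ball}(ii)}

For $\Gamma_1,\Gamma_2\succeq0$, let $d(\Gamma_1,\Gamma_2)^2$ be the minimum of $\E\norm{w_1-w_2}^2$ under the constraints $\E w_iw_i'=\Gamma_i$. This is the Bures--Wasserstein metric \cite{BJL}. Its square is jointly convex, and
\[
d(\Gamma,I)=\norm{\Gamma^{1/2}-I}_F,\quad d(A_1'A_1,A_2'A_2)\le\norm{A_1-A_2}_F,\quad\norm{\Gamma_1}^{1/2}\le\norm{\Gamma_2}^{1/2}+d(\Gamma_1,\Gamma_2).
\]
We first control the mean of $Z'PZ$, then the probability of hitting a fixed convex set, and finally all $P$ at once.

\begin{lem}\label{lem:mean}
Let $P(Z)\succeq0$ be measurable with unit trace, and let $\bP(E)\ge1/2$. Then $\bar\Gamma=\E[Z'PZ\mid E]$ satisfies $d(\bar\Gamma,I)\le\sqrt n+4$.
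\end{lem}

\begin{proof}
Fix a symmetric matrix $A$. Let $Y=\lambda_{\max}(ZAZ')$ and $Y^*=\max\{w'Aw:\norm{w-g}\le\norm h\}$. By Lemma \ref{lem:gordon}, $\bP(Y\ge x\mid E)\le4\bP(Y^*\ge x)$ for all $x$. Let $E^*$ be an event of probability $1/4$ on which $Y^*$ takes its largest values, and let $w$ be a measurable maximizer. Then
\[
\tr(A\bar\Gamma)\le\E[Y\mid E]\le\E[Y^*\mid E^*]=\tr(A\Gamma_A),\qquad\Gamma_A=\E[ww'\mid E^*].
\]
By Talagrand's transport inequality \cite{Tal}, the law of $(g,h)$ given $E^*$ is within Wasserstein distance $\sqrt{2\log4}<2$ of the standard Gaussian law. Hence
\[
d(\Gamma_A,I)\le\E[\norm h^2\mid E^*]^{1/2}+2\le\sqrt n+4 .
\]
So no hyperplane strictly separates $\bar\Gamma$ from the compact convex ball of this radius.
\end{proof}

Let $\mathcal P_r=\{P:0\preceq P\preceq I/r,\ \tr P=1\}$. We may assume $r\le n$, since $\mathcal P_r$ is empty otherwise. For $\tau>0$, define the compact convex set
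\[
\mathcal B=\big\{\Gamma\succeq0:\ d(\Gamma,I)\le\sqrt n+4+\tau,\ \ \norm\Gamma^{1/2}\le\sqrt{2n/r}+\tau\big\}.
\]

\begin{lem}\label{lem:convex}
If $\mathcal C$ is a closed convex set of positive semidefinite matrices disjoint from $\mathcal B$, then
$\bP(Z'PZ\in\mathcal C\text{ for some }P\in\mathcal P_r)\le e^{-r\tau^2/2}$.
\end{lem}

\begin{proof}
The function $D(Z)=\min_{P\in\mathcal P_r}d(Z'PZ,\mathcal C)$ is $r^{-1/2}$-Lipschitz. So it suffices to show that $E=\{D\le\tau\}$ has probability less than $1/2$.

Otherwise, choose a measurable minimizer $P(Z)$ and form $\bar\Gamma$ as in Lemma \ref{lem:mean}. By convexity, $d(\bar\Gamma,\mathcal C)\le\tau$. We also have $d(\bar\Gamma,I)\le\sqrt n+4$, and $u'\bar\Gamma u\le2\E\norm{Zu}^2/r=2n/r$ for every unit vector $u$. A point of $\mathcal C$ nearest to $\bar\Gamma$ then belongs to $\mathcal B$, a contradiction.
\end{proof}

Write $\Phi(\Gamma)=d(\Gamma,I)^2$ and, for a unit vector $u$, $\varphi_u(\Gamma)=(u'\Gamma u)^{1/4}$. The next lemma is a form of strong convexity which does not depend on the dimension.

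\begin{lem}\label{lem:strong}
If $\Gamma_0$ minimizes $\Phi$ on a convex set containing $\Gamma$, then
$\Phi(\Gamma)-\Phi(\Gamma_0)\ge\frac12(\varphi_u(\Gamma)-\varphi_u(\Gamma_0))^2$.
\end{lem}

\begin{proof}
We have $\Phi(\Gamma)=\tr\Gamma-2\tr\Gamma^{1/2}+p$. At $\Gamma=\mathrm{diag}(\tau_i^2)\succ0$, its second derivative in a symmetric direction $A$ is
\[
\sum_{i,k}\frac{A_{ik}^2}{\tau_i\tau_k(\tau_i+\tau_k)}\ge\frac{(u'Au)^2}{2(u'\Gamma u)(u'\Gamma^{1/2}u)}\ge\frac{(u'Au)^2}{2(u'\Gamma u)^{3/2}},
\]
by the Cauchy--Schwarz inequality. Hence $\Phi+2\varphi_u^2$ is convex, and by continuity this holds on the closed cone.

Put $s=\varphi_u^2(\Gamma)$ and $s_0=\varphi_u^2(\Gamma_0)$. Use this convexity at the midpoint of $\Gamma$ and $\Gamma_0$, where $\Phi$ is at least $\Phi(\Gamma_0)$. We get
\[
\frac{\Phi(\Gamma)-\Phi(\Gamma_0)}2\ge\sqrt{2(s^2+s_0^2)}-s-s_0\ge\frac{(s-s_0)^2}{3(s+s_0)}\ge\frac{(\sqrt s-\sqrt{s_0})^2}3 .\qedhere
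\]
\end{proof}

We conclude with an energy increment argument, in the spirit of \cite{FK}. Let $\eta=(\log(np)/r)^{1/4}\ge n^{-1/4}$ and $\tau=C_0\eta\sqrt n$. We may assume that $\tau\le\sqrt n$. Let $\mathcal U$ be the set of the non null vectors $\Sigma^{1/2}(e_j\pm e_k)$, $j\le k$, normalized to unit length, so that $|\mathcal U|\le p^2$. With probability at least $1-p^2e^{-2n}\ge1-e^{-n}$, we have $\norm{Zu}^2\le9n$ on $\mathcal U$.

Call \emph{slab} a convex set $\{\Gamma\succeq0:l\eta\le\varphi_u(\Gamma)\le(l+1)\eta\}$, where $u\in\mathcal U$ and $0\le l<3n$ is an integer. The number of intersections of at most $73n/\eta^2$ slabs is at most
\[
\exp\big(Cn\log(np)/\eta^2\big)=\exp(Cnr\eta^2).
\]
Take $C_0$ large and apply Lemma \ref{lem:convex} to each of them. With probability at least $1-e^{-n}$, every such intersection that contains some $Z'PZ$, $P\in\mathcal P_r$, meets $\mathcal B$.

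Assume that both events hold, and fix $\Gamma^*=Z'PZ$ with $P\in\mathcal P_r$. Start from the whole cone $\mathcal C_0$, and let $\Gamma_i$ minimize $\Phi$ on $\mathcal C_i\cap\mathcal B$. Suppose that $|\varphi_u(\Gamma_i)-\varphi_u(\Gamma^*)|>2\eta$ for some $u\in\mathcal U$. Then let $\mathcal C_{i+1}$ be the intersection of $\mathcal C_i$ with a slab of direction $u$ containing $\Gamma^*$.

Each $\mathcal C_i$ contains $\Gamma^*$, so $\Gamma_i$ exists as long as $i\le73n/\eta^2$. By Lemma \ref{lem:strong}, each step increases $\Phi$ by at least $\eta^2/2$, while $\Phi\le36n$ on $\mathcal B$. The construction thus stops after at most $72n/\eta^2$ steps.

It ends with $\Gamma\in\mathcal B$ such that $|\varphi_u(\Gamma)-\varphi_u(\Gamma^*)|\le2\eta$ on $\mathcal U$, whence
\[
|u'(\Gamma-\Gamma^*)u|\le C\eta\,(1+u'\Gamma^*u),\qquad u\in\mathcal U .
\]
By polarization and the definition of $\mathcal B$, the matrix $G=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ has the three required properties. \qed

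\subsection{Proof of Theorem \ref{thm:suff}}

Let $G$ satisfy (\ref{cond}), and let $\widetilde G=G+E$ with $|E|_{\max}\le\alpha L/(8qM)$. A Neumann series and the identity
\[
\widetilde G_{S^cS}\widetilde G_{SS}^{-1}-G_{S^cS}G_{SS}^{-1}=(E_{S^cS}-G_{S^cS}G_{SS}^{-1}E_{SS})\widetilde G_{SS}^{-1}
\]
give, for all $|S|\le q$,
\begin{equation}\label{pert}
\norm{\widetilde G_{SS}^{-1}}_\infty\le2M/L,\qquad\norm{\widetilde G_{S^cS}\widetilde G_{SS}^{-1}}_\infty\le1-\alpha/2 .
\end{equation}
By the assumption on $n$, this applies to $\widetilde G=\hG$ on the event of Theorem \ref{thm:ball}(i).

Given $X$, the variable $\xi_j$ is centered Gaussian with variance at most $\sigma^2\norm F^2\hG_{jj}$. So, with the stated probability, we also have $\norm\xi_\infty\le\alpha\lambda/10$.

We finish with the primal-dual witness argument of \cite{Wai}. Let $\beta^\star\in\Theta(2M\lambda/L)$ have support $S$ and signs $s$. Define
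\[
\widehat\beta_S=\beta^\star_S+\hG_{SS}^{-1}(\xi_S-\lambda s/2),\qquad\widehat\beta_{S^c}=0 .
\]
Then $\norm{\widehat\beta-\beta^\star}_\infty\le1.2M\lambda/L$, so the signs are correct. The vector $w$ defined by the equation in (\ref{kkt}) satisfies $w_S=s$ and
$\norm{w_{S^c}}_\infty\le1-\alpha/2+4\norm\xi_\infty/\lambda<1$.
Hence $\widehat\beta$ is a minimizer. It is unique, because all minimizers share the same $w$ and $\hG_{SS}$ is invertible. \qed

\subsection{Proof of Theorem \ref{thm:thr}}

From now on, constants may depend on the quantities in (A2). A matrix of $\IC$ may have no margin and some very large diagonal entries. The next lemma removes both defects at a small cost.

\begin{lem}\label{lem:reg}
Let $\eta\in(0,1)$ and $G\succeq0$.
\begin{itemize}
\item[(a)] If $\tr G\le Cp$, there is $L\ge1$, bounded in terms of $C$ and $\eta$, such that $L\,\#\{j:G_{jj}>L\}\le\eta p$.
\item[(b)] If $G\in\IC$ and $\max_jG_{jj}\le L$, then $G+\eta I$ satisfies (\ref{cond}) with constants depending only on $q$, $L$, $\eta$.
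\item[(c)] Assume that $W(G)^2\le4p$, that $G_{jj}\le2L$ on a set $J$, and that $L|J^c|\le2\eta p$, where $L\ge1$. Then $G^\circ=(G_{JJ}\oplus0)+\eta I$ satisfies
\[
W(G^\circ)^2\le W(G)^2+C\sqrt\eta\,p,\qquad\norm{T_{G^\circ}}\le C(1+\norm{T_G}).
\]
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from $\sum_{k\ge0}2^k\#\{j:G_{jj}>2^k\}\le2\tr G$.

For (b), only the margin needs a proof. Let $\Omega=G_{SS}^{-1}$. The condition IC for the sets $S\setminus\{k\}$ shows that $\Omega$ is diagonally dominant, so $\norm{e^{-x\Omega}}_\infty\le1$ for $x\ge0$. Also $\Omega\succeq I/(qL)$. Writing the resolvent as a Laplace transform, we get
\[
\norm{(I+\eta\Omega)^{-1}}_\infty\le\int_0^\infty e^{-x}\min\big(1,\sqrt q\,e^{-\eta x/(qL)}\big)\,dx=:1-\alpha<1 .
\]
It remains to note that $G_{S^cS}(G_{SS}+\eta I)^{-1}=G_{S^cS}G_{SS}^{-1}(I+\eta\Omega)^{-1}$.

For (c), let $(x,\tilde x)$ be optimal in (\ref{W}) and put $D=\tilde x-x$. For a vector, the subscript $J$ means here that the other coordinates are set to zero. We have $\E\norm D^2\le Cp$, and $\E D_l^2\le6L$ for $l\in J$. Therefore
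\[
\E D_J'\Sigma^{-1}D_J-W(G)^2\le2\sum_{j\in J^c,\,l\in J}|(\Sigma^{-1})_{jl}|\sqrt{6L\,\E D_j^2}\le C\sqrt{L|J^c|p}\le C\sqrt\eta\,p .
\]
Let $g$ be an independent standard Gaussian vector. The vector $\tilde x_J+\sqrt\eta\,g$ has second moment matrix $G^\circ$, and it differs from $x$ by $D_J-x_{J^c}+\sqrt\eta\,g$. The last two terms have mean squared norm $O(\eta p)$, which gives the first bound. The second one follows from $\norm{G^\circ}\le\norm G+1$ and (A2).
\end{proof}

\paragraph{Proof of (i).}
There are $\gamma_0\in(0,1/2)$ and $\rho_1<\min(\rho,2)$ such that, for large $p$, some $G\in\IC$ satisfies $W(G)^2\le\rho_1p$ and $\norm{T_G}\le p^{1/2-\gamma_0}$. In particular $\tr G\le Cp$. Apply Lemma \ref{lem:reg} with a small fixed $\eta$ and $J=\{j:G_{jj}\le L\}$.

The matrix $G^\circ\succ0$ satisfies (\ref{cond}) with fixed constants, since it is block diagonal with blocks $G_{JJ}+\eta I$ and $\eta I$. It also satisfies $W(G^\circ)^2\le(1-\varepsilon)n$ for some fixed $\varepsilon>0$, and $\norm{T_{G^\circ}}\le Cn^{1/2-\gamma_0}$. Theorem \ref{thm:suff} with $t=n^{\gamma_0/2}$ gives (i) with $\gamma=\gamma_0/4$.

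\paragraph{A common step for (ii) and (iii).}
Let $\rho<1$ and $\gamma_1\in(0,1)$. Suppose that, with probability bounded away from zero for large $p$, there is a set $J_0$ with $|J_0^c|=o(p)$ such that the columns $X_j$ of $X$ satisfy
\begin{equation}\label{quiet}
\hG_{jj}>0\quad\text{and}\quad\norm{PX_j}\le n^{-\gamma_1}\hG_{jj},\qquad j\in J_0 .
\end{equation}
This condition is invariant under scaling of $P$, so we normalize $\tr P=1$. Fix a small $\eta>0$. With probability tending to one, the following three properties hold:
\begin{itemize}
\item $\norm X^2\le Cp$;
\item $\sum_{j\in J}X_jX_j'\succeq c_0p\,I_n$ for all $J$ with $|J^c|\le2\eta p$, where $c_0>0$ is a constant;
\item the conclusion of Theorem \ref{thm:ball}(ii) for $r=n^{\gamma_1}/2$.
\end{itemize}
The first two follow from the bounds on the extreme singular values of Gaussian matrices \cite{DS}. The second also uses a union bound over $J$, which is valid for small $\eta$ because $\rho<1$. Fix an outcome where these properties and (\ref{quiet}) hold.

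Since $\tr\hG\le\norm X^2$, Lemma \ref{lem:reg}(a) gives a bounded $L$ such that $J=\{j\in J_0:\hG_{jj}\le L\}$ satisfies $L|J^c|\le2\eta p$. Write $P=P_1+P_2$, where $P_2$ collects the eigenvalues larger than $n^{-\gamma_1}$. For $j\in J$,
\[
X_j'P_2X_j\le n^{\gamma_1}\norm{PX_j}^2\le n^{-\gamma_1}L^2 .
\]
Summing over $J$ gives $\tr P_2\le n^{-\gamma_1}L^2/c_0\to0$. Thus $P_1/\tr P_1$ belongs to $\mathcal P_r$, and its Gram matrix differs from $\hG$ by $o(1)$, uniformly on $J\times J$. Theorem \ref{thm:ball}(ii) then provides $G\succeq0$ with
\begin{equation}\label{found}
W(G)^2\le(\rho+o(1))p,\qquad\norm{T_G}\le n^{1/2-\gamma_1/5},\qquad|G_{JJ}-\hG_{JJ}|_{\max}=o(1).
\end{equation}

\paragraph{Proof of (ii).}
Let $\rho<\rho^\star\le1$, and suppose that one of the two conclusions fails. We claim that, with probability bounded away from zero, $\hG\in\IC$ and (\ref{quiet}) holds for all $j$, for some $\gamma_1>0$. Recall that $\xi_j\sim\mathcal N(0,\sigma^2\norm{PX_j}^2)$ given $X$.

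Suppose first that $\bP(\mathcal S(n^{-\gamma}))\ge2c>0$ for large $p$. Then $\bP(\mathcal S(n^{-\gamma})\mid X)\ge c$ with probability at least $c$. For such $X$, Lemma \ref{lem:nec} gives $\hG\in\IC$ and $c\sigma\norm{PX_j}\le n^{-\gamma}\hG_{jj}$ for all $j$.

Suppose next that $\pi(b)\le Ce^{-n^\gamma}$. By Fatou's lemma, $ae_j$ is recovered for infinitely many $a$ with probability at least $1-\pi(b)$. Lemma \ref{lem:nec}(b) and a union bound over $O(p^q)$ events give $\bP(\hG\in\IC)\to1$. By Lemma \ref{lem:nec}(a) and Markov's inequality, with probability tending to one,
\[
\bP(|\xi_j|\ge b\hG_{jj}\mid X)\le e^{-n^\gamma/2}\quad\text{for all }j .
\]
This forces $\sigma\norm{PX_j}\le Cbn^{-\gamma/2}\hG_{jj}$, and the claim is proved in both cases.

We therefore obtain (\ref{found}) on an outcome where $\hG_{JJ}\in\IC$. By Lemma \ref{lem:reg}(b), $\hG_{JJ}+\eta I$ satisfies (\ref{cond}) with fixed constants. By (\ref{pert}), $G_{JJ}+\eta I$ then lies in $\IC$ for large $p$, and so does $G^\circ$. Lemma \ref{lem:reg}(c) gives $\rho^\star\le\rho+C\sqrt\eta$. Letting $\eta\to0$ contradicts $\rho<\rho^\star$.

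\paragraph{Proof of (iii).}
Let $N_0=\inf_{G_0\in\IC}W_0(G_0)^2$. The coupling formula (\ref{W}) gives
\[
W(G)^2\ge\sum_UW_0(G_{UU})^2,
\]
where $U$ runs over the blocks, with equality when $G$ is block diagonal. The cone $\IC$ is stable under direct sums and principal submatrices. Hence $\rho^\star=N_0/d$.

Suppose that $\rho<\rho^\star$ and $\pi(n^{-\gamma})\to0$. Apply Lemma \ref{lem:nec} to a single block $U$, which involves a bounded number of events. With probability tending to one, uniformly in $U$, we have $\hG_{UU}\in\IC$ and $\bP(|\xi_j|<n^{-\gamma}\hG_{jj}\mid X)\ge1/2$ for all $j\in U$. Let $J_0$ be the union of the blocks having these properties. By Markov's inequality, $|J_0^c|=o(p)$ with probability tending to one. Also (\ref{quiet}) holds on $J_0$ for some $\gamma_1>0$.

We thus obtain (\ref{found}). All but $2\eta p$ blocks are contained in $J$, and $W_0$ is uniformly continuous on bounded sets. Consequently $\rho\ge(1/d-2\eta)N_0$ for every small $\eta$, a contradiction. \qed

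\subsection{Proof of Theorem \ref{thm:noise}}

Let $\Gamma=T_G^2$ and $Y_f=Zf(\Gamma)Z'/n$. If $f$ is a polynomial, or a step function whose jumps avoid the atoms of $\mu$, then $p^{-1}\tr(Y_f)_+\to h(f)$ in probability and in mean \cite{SB}. The function $h$ is positively homogeneous. It is $1$-Lipschitz on $L^1(\mu)$, because $Y\mapsto\tr Y_+$ is $1$-Lipschitz for the trace norm. Since $h\ge0$, the condition $c\le c^\star$ is equivalent to
\begin{equation}\label{dual}
c\int sf(s)\,d\mu(s)\le h(f)\qquad\text{for all bounded }f .
\end{equation}

\paragraph{Necessity.}
Let $f$ be a polynomial, and let
\[
A=\Sigma^{-1/2}f(\Gamma)\Sigma^{-1/2}=f(\Sigma^{-1}G)\Sigma^{-1}.
\]
Then $\norm A_\infty$ is bounded, so $p^{-1}\tr(A\hG/n)\to c\int sf\,d\mu$ in probability. Since $0\preceq P\preceq I$, we also have $\tr(A\hG/n)=\tr(PY_f)\le\tr(Y_f)_+$. This proves (\ref{dual}) for polynomials, and for all $f$ by density.

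\paragraph{Sufficiency.}
Assume (\ref{dual}) and fix $\eta\in(0,1)$. For large $p$, the spectrum of $\Gamma$ is covered by a fixed finite family of disjoint intervals of length at most $\eta$, with masses $\mu_k>0$ and $\mu$-null boundaries. Let $\Pi_k$ be the corresponding spectral projectors, and let $s_k$ be the conditional mean of $\mu$ on the $k$th interval. Put $a_k=(1-\eta)cs_k+\eta/2$. For a step function $f=(f_k)$, consider the smooth convex function
\[
\Psi(f)=\frac1p\,\E\tr\log(I+e^{Y_f})-\frac1p\sum_kf_ka_k\tr\Pi_k .
\]
The law $\nu_f$ has mean $\rho^{-1}\int f\,d\mu$ and variance $\rho^{-1}\int f^2d\mu$. So (\ref{dual}) gives, for $f\ne0$,
\[
h(f)-\sum_k\mu_kf_ka_k\ge\eta\Big(h(f)-\frac12\int f\,d\mu\Big)=\frac{\eta\rho}2\int|x|\,d\nu_f>0 .
\]
Now $\log(1+e^x)\ge x_+$, and $p^{-1}\E\tr(Y_f)_+$ converges to $h(f)$ uniformly on the unit sphere, being uniformly Lipschitz in $f$. Hence $\Psi(f)\ge c_\eta\norm f$ for large $p$, with $c_\eta>0$. As $\Psi(0)$ is bounded, $\Psi$ has a minimizer $f$ which stays bounded.

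Take $P=(I+e^{-Y_f})^{-1}$ and $F=P^{1/2}$, so that $\norm F\le1$. The matrix $\E Z'PZ/n$ is invariant under the orthogonal group of the range of each $\Pi_k$, so it is a linear combination of the $\Pi_k$. The equation $\nabla\Psi(f)=0$ identifies it as $\sum_ka_k\Pi_k$, which is within $C\eta$ of $c\Gamma$ in operator norm.

A scalar Lipschitz function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Thus, for $\norm u\le2$, the function $Z\mapsto u'Z'PZu/n$ is $O(n^{-1/2})$-Lipschitz on the set $\{\norm Z\le C\sqrt n\}$, whose complement has exponentially small probability. Extend it to a Lipschitz function, which changes its mean by $o(1)$. Gaussian concentration and a union bound over $u=\Sigma^{1/2}(e_j\pm e_k)$ give $|\hG/n-cG|_{\max}\le C\eta$ with probability tending to one. We conclude by letting $\eta\to0$ slowly.

\paragraph{Positivity of $c^\star$.}
Let $a=\int\sqrt s\,d\mu/\int s\,d\mu$. Then
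\[
\frac{W(a^2G)^2}p\to1-\frac{(\int\sqrt s\,d\mu)^2}{\int s\,d\mu}<\rho .
\]
By Theorem \ref{thm:ball}(i), for a large constant $C$, the matrix $\sqrt n\,F_{a^2G}/C$ has norm at most one with probability tending to one. It achieves $c=a^2/C^2$, so $c^\star>0$. \qed

\end{document}
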